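# A Direct Proof of the Maximum Principle for a Class of Monotone Infinite Horizon Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the maximum principle of Aseev, Kryazhimskii and Tarasyev for autonomous control-affine problems with a discounted logarithmic functional and a convex compact control set. Their assumptions are unchanged: the velocity is nonnegative and obeys a growth bound, some initial velocity is strictly positive, and the state Jacobian is nonnegative along admissible pairs. Normality, the maximum condition, nonnegativity of the adjoint function and the vanishing of the Hamiltonian at infinity all follow from one separation of two convex cones in $R^{n+1}$. The proof uses neither approximating problems nor the finite horizon maximum principle.

## 1. Statement of the problem

The subject of this paper is the problem $(P)$:

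$$\dot x=f(x,u):=f_0(x)+\sum_{i=1}^m f_i(x)u^i,\qquad u\in U; \tag{1}$$

$$x(0)=x_0; \tag{2}$$

$$J(x,u)=\int_0^\infty e^{-\rho t}L(x,u)\,dt\to\max,\qquad L(x,u):=\sum_{i=1}^n\gamma_i\ln x^i+g(u). \tag{3}$$

The maps $f_i:R^n\to R^n$ are of class $C^1$, the set $U\subset R^m$ is convex and compact, and $g:U\to R$ is continuous and concave. The numbers $\rho$, $\gamma_i$ and $x_0^i$ are positive.

On an infinite horizon the maximum principle [14] may be abnormal, and the adjoint function $\psi$ need not tend to zero [9]. Michel [13] showed that in autonomous discounted problems the Hamiltonian tends to zero, without excluding the abnormal case. Aseev, Kryazhimskii and Tarasyev [5, Theorem 2] proved that, under assumptions (H1)–(H4) below, problem $(P)$ has a normal multiplier with $\psi\ge0$ and with vanishing Hamiltonian. Our purpose is a simpler proof of that theorem.

The proof in [5] smooths the optimal control and uses it to build penalized finite horizon problems. It shows that their solutions exist and converge strongly, and applies the classical maximum principle to each of them. It then bounds the adjoint functions by differentiating the Hamiltonian, and passes to the limit along a diagonal subsequence.

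The extensions in [3], [4] also rest on finite horizon approximations. So do Khlopin's results on monotone systems [10], which use relaxed controls, and on Michel's condition [11], which use Ekeland's principle. Direct proofs by needle variations are given in [6], [7]. They need an additional hypothesis controlling the effect of a perturbation on the tail of the functional, and no such hypothesis appears in (H1)–(H4).

We work with the sign of that effect and never estimate its size. After one coordinate is added to account for the payoff, no variation can make all coordinates strictly larger at a moment when it has ended, because monotonicity would preserve the gain forever. Hence two convex cones are disjoint, and a separating vector is the initial value of the required multiplier. No auxiliary optimization problem, weak convergence or choice of a subsequence occurs.

Several ingredients are classical. The separation of a cone of variations, transported by the linearized flow, comes from [14]. Varying the speed of time is due to Dubovitskii and Milyutin [8], and was applied on an infinite horizon by Michel [13]. Mixing velocities with nonnegative weights is the usual device of relaxed controls. Invariance of the positive orthant is basic in the theory of monotone systems (see [2]). Supporting efficient paths by nonnegative prices goes back, in convex discrete time models, to Malinvaud [12]. The role of (H3) in excluding abnormality corresponds to its role in bounding the adjoint functions in [5]. What we add is the Lemma of Section 2 and its use in a single separation covering the whole half-line.

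Inequalities between vectors or matrices, strict ones included, refer to every entry. A superscript $*$ denotes transposition, $f_x$ is the Jacobian in $x$, and $\gamma/x$ is the column vector with entries $\gamma_i/x^i$. A *control* is a measurable function $u:[0,\infty)\to U$. Together with the solution $x$ of (1), (2) it forms an *admissible pair*. The assumptions of [5] are:

**(H1)** $f(x,u)\ge0$ for all $x\ge x_0$, $u\in U$.

**(H2)** For some $C>0$, $\langle x,f(x,u)\rangle\le C(1+\|x\|^2)$ for all $x>x_0$, $u\in U$.

**(H3)** $f(x_0,u_0)\ge a_0$ for some $u_0\in U$ and some vector $a_0>0$.

**(H4)** $f_x(x(t),u(t))\ge0$ a.e. along every admissible pair.

Under (H1) and (H2) every control has a nondecreasing trajectory defined on $[0,\infty)$. Indeed, consider $\dot x=f(\max(x,x_0),u)$, $x(0)=x_0$, with the maximum taken coordinatewise. Its solution is nondecreasing by (H1), so it solves (1). By continuity (H2) holds for $x\ge x_0$, which gives $1+\|x(t)\|^2\le(1+\|x_0\|^2)e^{2Ct}$ and excludes blow-up. Consequently, for some constant $c$,

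$$|L(x(t),v)|\le c(1+t)\qquad\text{for all }t\ge0,\ v\in U, \tag{4}$$

and the integral (3) converges absolutely.

We shall use three textbook facts.

**(A)** *Dependence on a parameter* (see [1, §2.5]). Let $\Omega\subset R^d$ be open. Let $h(t,z,\alpha)$ be measurable in $t$ and $C^1$ in $(z,\alpha)$, with $h$, $h_z$, $h_\alpha$ bounded on compact subsets of $[0,\infty)\times\Omega\times R$. Suppose that the solution $z(t,\alpha)$ of $\dot z=h(t,z,\alpha)$, $z(0)=z_0$, exists on $[0,\infty)$ for each $\alpha\in[0,\varepsilon]$. Then $\xi=\partial z/\partial\alpha$ exists, is continuous in $(t,\alpha)$, and satisfies $\dot\xi=h_z\xi+h_\alpha$, $\xi(0,\alpha)=0$.

**(B)** *Separation.* If $K,Q\subset R^d$ are nonempty, convex and disjoint, there is $p_0\ne0$ with $\langle p_0,k\rangle\le\langle p_0,y\rangle$ for all $k\in K$, $y\in Q$.

**(C)** *Positivity.* Let $\dot\xi=M(t)\xi$ on $[T,\infty)$, where $M$ is measurable, locally bounded, and a.e. nonnegative off the diagonal. If $\xi(T)>0$, then $\xi(t)>0$ for all $t\ge T$. Indeed, as long as $\xi>0$ we have $\dot\xi^i\ge M_{ii}\xi^i$, so $\xi^i(t)\ge\xi^i(T)\exp\int_T^tM_{ii}\,ds$ and no coordinate can reach zero.

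## 2. Construction of variations and an auxiliary result

Throughout this section (H1), (H2) and (H4) hold, and $u_*,x_*$ is an optimal pair in $(P)$.

We add a scalar coordinate $r$ to the state. For $z=(x,r)$ with $x>0$, put

$$F(z,u)=\big(f(x,u),\ \rho r+L(x,u)\big), \tag{5}$$

and let $z_*=(x_*,r_*)$, where

$$r_*(t)=-e^{\rho t}\int_t^\infty e^{-\rho s}L(x_*(s),u_*(s))\,ds. \tag{6}$$

Thus $-r_*$ is the usual continuation value. We have $\dot z_*=F(z_*,u_*)$, $r_*(0)=-J(x_*,u_*)$, and $e^{-\rho t}r_*(t)\to0$ as $t\to\infty$. The Jacobian

$$F_z(z,u)=\begin{pmatrix}f_x(x,u)&0\\ (\gamma/x)^*&\rho\end{pmatrix} \tag{7}$$

is nonnegative wherever $f_x$ is. In particular, $A(t):=F_z(z_*(t),u_*(t))\ge0$ a.e.

By a *variation* we mean a vector field

$$G(t,z)=w_0(t)F(z,u_*(t))+\sum_{j=1}^N w_j(t)F(z,v_j), \tag{8}$$

where $N\ge0$, $v_1,\dots,v_N\in U$, and the weights $w_0,\dots,w_N$ are bounded measurable functions with bounded support. We require $w_1,\dots,w_N\ge0$, while $w_0$ may have either sign. The variations form a convex cone. For a variation $G$, let $\xi_G$ be the solution of

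$$\dot\xi=A(t)\xi+G(t,z_*(t)),\qquad\xi(0)=0. \tag{9}$$

**Lemma.** *Let (H1), (H2), (H4) hold and let $u_*,x_*$ be optimal. If the weights of a variation $G$ vanish for $t\ge T$, then the inequality $\xi_G(T)>0$ is impossible.*

**Proof.** Take $\varepsilon>0$ with $\varepsilon\sup|w_0|\le1/2$. For $\alpha\in[0,\varepsilon]$, let $z(t,\alpha)=(x(t,\alpha),r(t,\alpha))$ be the solution of

$$\dot z=F(z,u_*(t))+\alpha G(t,z),\qquad z(0)=z_*(0). \tag{10}$$

*Step 1: up to a change of time, $x(\cdot,\alpha)$ is an admissible trajectory.* Fix $\alpha$ and define the following functions of $t$:

$$\lambda=1+\alpha\sum_{j=0}^Nw_j,\qquad u=\frac1\lambda\Big[(1+\alpha w_0)u_*+\alpha\sum_{j=1}^Nw_jv_j\Big],\qquad\theta(t)=\int_0^t\lambda(s)\,ds.$$

Then $\lambda\ge1/2$, and $u(t)\in U$ because it is a convex combination of points of $U$. Since $f$ is affine in the control, (10) reads

$$\dot x=\lambda f(x,u),\qquad\dot r=\lambda\big(\rho r+L(x,u)\big)-\delta. \tag{11}$$

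Here $\delta=\lambda g(u)-(1+\alpha w_0)g(u_*)-\alpha\sum_{j=1}^Nw_jg(v_j)$ is bounded, and $\delta\ge0$ by concavity of $g$.

The map $\theta$ is a bi-Lipschitz bijection of $[0,\infty)$, so it and its inverse preserve measurable sets and null sets. Hence $\tilde u=u\circ\theta^{-1}$ is a control. If $\tilde x$ is its trajectory, then $x=\tilde x\circ\theta$ solves the first equation in (11). The second equation is linear in $r$, so $z(\cdot,\alpha)$ exists on $[0,\infty)$. Since $u=u_*$ for $t\ge T$, assumption (H4) for the pair $\tilde u,\tilde x$ gives

$$F_z(z(t,\alpha),u_*(t))\ge0\qquad\text{for a.e. }t\ge T. \tag{12}$$

By (11), $\frac{d}{dt}(e^{-\rho\theta}r)\le\lambda e^{-\rho\theta}L(x,u)$. Integrating and changing the variable, we obtain

$$e^{-\rho\theta(t)}r(t,\alpha)\le\int_0^{\theta(t)}e^{-\rho s}L(\tilde x(s),\tilde u(s))\,ds-J(x_*,u_*).$$

The right side tends to $J(\tilde x,\tilde u)-J(x_*,u_*)\le0$, and $\theta(t)-t$ is constant for $t\ge T$. Therefore

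$$\limsup_{t\to\infty}e^{-\rho t}r(t,\alpha)\le0. \tag{13}$$

*Step 2: a strict gain at time $T$ would persist.* Suppose that $\xi_G(T)>0$. By (A), $\xi=\partial z/\partial\alpha$ is continuous and $\xi(\cdot,0)=\xi_G$. Decreasing $\varepsilon$, we may assume that $\xi(T,\alpha)>0$ for all $\alpha\in[0,\varepsilon]$.

For $t\ge T$ the field $G$ vanishes, so $\dot\xi=F_z(z(t,\alpha),u_*(t))\xi$. By (12) and (C), $\xi(t,\alpha)>0$ for all $t\ge T$ and all $\alpha\in[0,\varepsilon]$. Hence

$$z(t,\varepsilon)-z_*(t)=\int_0^\varepsilon\xi(t,\alpha)\,d\alpha>0\qquad\text{for all }t\ge T.$$

Put $D(t)=e^{-\rho t}(r(t,\varepsilon)-r_*(t))$. Then $D(T)>0$, and for a.e. $t\ge T$

$$\dot D(t)=e^{-\rho t}\sum_{i=1}^n\gamma_i\big(\ln x^i(t,\varepsilon)-\ln x_*^i(t)\big)\ge0.$$

Since $e^{-\rho t}r_*(t)\to0$, we get $\liminf_{t\to\infty}e^{-\rho t}r(t,\varepsilon)\ge D(T)>0$, contrary to (13). ∎

We compared $z(\cdot,\varepsilon)$ with $z_*$ through the family (10), rather than along straight segments, because (H4) is assumed only along admissible pairs.

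## 3. The main result

The Hamilton–Pontryagin function and the Hamiltonian of $(P)$ in normal form are

$$\mathcal H(x,t,u,\psi)=\langle f(x,u),\psi\rangle+e^{-\rho t}L(x,u),\qquad H(x,t,\psi)=\max_{u\in U}\mathcal H(x,t,u,\psi).$$

**Theorem (maximum principle; [5, Theorem 2]).** *Let (H1)–(H4) hold and let $u_*,x_*$ be an optimal pair in $(P)$. Then some function $\psi:[0,\infty)\to R^n$ has the following properties.*

*1) It is an absolutely continuous solution of the adjoint system*

$$\dot\psi=-[f_x(x_*(t),u_*(t))]^*\psi-e^{-\rho t}\frac{\gamma}{x_*(t)}\qquad\text{a.e.} \tag{14}$$

*2) It satisfies the maximum condition*

$$\mathcal H(x_*(t),t,u_*(t),\psi(t))=H(x_*(t),t,\psi(t))\qquad\text{a.e.} \tag{15}$$

*3) The Hamiltonian vanishes at infinity:*

$$\lim_{t\to\infty}H(x_*(t),t,\psi(t))=0. \tag{16}$$

*4) For every $t\ge0$,*

$$\psi(t)\ge0. \tag{17}$$

**Proof.** *Separation.* Let $Z$ be the fundamental matrix, $\dot Z=A(t)Z$, $Z(0)=I$. Define two subsets of $R^{n+1}$:

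$$K=\Big\{\int_0^\infty Z(t)^{-1}G(t,z_*(t))\,dt:\ G\text{ is a variation}\Big\},\qquad Q=\bigcup_{T\ge0}\{y:\ Z(T)y>0\}.$$

The set $K$ is a linear image of a convex cone, so it is a convex cone. By (C), the convex cones $\{y:Z(T)y>0\}$ increase with $T$, so $Q$ is also a convex cone.

Suppose that the point $k\in K$ given by a variation $G$ belongs to $Q$. Then $\xi_G(T)=Z(T)k>0$ for all large $T$, which the Lemma forbids. Thus $K\cap Q=\emptyset$. Both sets are invariant under multiplication by positive numbers, so (B) gives $p_0\ne0$ with

$$\langle p_0,k\rangle\le0\le\langle p_0,y\rangle\qquad\text{for all }k\in K,\ y\in Q. \tag{18}$$

Put $p(t)=[Z(t)^{-1}]^*p_0$. For each $t\ge0$ and each vector $\eta>0$ we have $Z(t)^{-1}\eta\in Q$, so $\langle p(t),\eta\rangle\ge0$. Hence $p(t)\ge0$.

The left inequality in (18) says that $\int_0^\infty\langle p(t),G(t,z_*(t))\rangle\,dt\le0$ for every variation $G$. Let $\chi$ be the indicator function of an arbitrary bounded interval. Taking $G=\chi(t)F(z,v)$ and using continuity of $p$ and $z_*$, we get

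$$\langle p(t),F(z_*(t),v)\rangle\le0\qquad\text{for all }t\ge0,\ v\in U. \tag{19}$$

Taking $G=\pm\chi(t)F(z,u_*(t))$, we get

$$\langle p(t),F(z_*(t),u_*(t))\rangle=0\qquad\text{a.e.} \tag{20}$$

*Normality.* Write $p=(\psi,q)$ with $q$ scalar. By (7), the equation $\dot p=-A(t)^*p$ splits into

$$\dot\psi=-[f_x(x_*,u_*)]^*\psi-q\,\frac{\gamma}{x_*},\qquad\dot q=-\rho q.$$

Suppose that $q(0)=0$. Then (19) with $t=0$, $v=u_0$ gives $\langle\psi(0),f(x_0,u_0)\rangle\le0$. Since $\psi(0)\ge0$, and $f(x_0,u_0)>0$ by (H3), this forces $\psi(0)=0$, contrary to $p_0\ne0$.

So $q(0)>0$, and after rescaling $p_0$ we have $q(t)=e^{-\rho t}$. This proves (14) and (17). By (14) and (H4) the nonnegative function $\psi$ is nonincreasing, so $\dot\psi$ is integrable and $\psi$ is absolutely continuous on the whole half-line.

*The Hamiltonian.* By (5) and (6),

$$\langle p(t),F(z_*(t),v)\rangle=\mathcal H(x_*(t),t,v,\psi(t))-\rho\int_t^\infty e^{-\rho s}L(x_*(s),u_*(s))\,ds.$$

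Therefore (19) and (20) give the maximum condition (15), together with the equality

$$H(x_*(t),t,\psi(t))=\rho\int_t^\infty e^{-\rho s}L(x_*(s),u_*(s))\,ds \tag{21}$$

for a.e. $t$. Both sides of (21) are continuous, so it holds for all $t\ge0$. By (4) its right side tends to zero, which is (16). ∎

**Remark 1.** Equality (21) is Michel's form of the stationarity condition [13], and is formula (32) of [5]. At $t=0$ it gives $\rho J(x_*,u_*)=H(x_0,0,\psi(0))$, which is Corollary 3 of [5].

**Remark 2.** In the derivation of (14)–(17), assumption (H4) was used only through (C). These relations therefore remain true, with a locally absolutely continuous $\psi$, if (H4) is imposed only on the off-diagonal entries of $f_x$. For $n=1$ that condition is void, so Remark 3 of [5] is covered as well.

In [5, Corollary 1] the transversality condition $\psi(t)\to0$ is deduced under the further assumption that $\dot x_*$ is bounded below by a positive vector. This assumption can be dropped.

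**Corollary.** *Let (H1)–(H4) hold, with (H4) imposed on all entries, and let $u_*,x_*$ be optimal. Then every $\psi$ satisfying (16) and (17) tends to zero as $t\to\infty$.*

**Proof.** Fix $t\ge0$ and apply (H4) to the control equal to $u_*$ before $t$ and to $u_0$ after $t$. By continuity, $f_x(x_*(t),u_0)\ge0$. Since $\dot x_*\ge0$, the function $t\mapsto f(x_*(t),u_0)$ is nondecreasing, so $f(x_*(t),u_0)\ge a_0$. By (4), (16) and (17),

$$0\le\langle a_0,\psi(t)\rangle\le\langle f(x_*(t),u_0),\psi(t)\rangle\le H(x_*(t),t,\psi(t))+c(1+t)e^{-\rho t}\to0.$$

As $a_0>0$ and $\psi\ge0$, the claim follows. ∎

We close with a case in which both cones can be computed. It also shows that (H3) cannot be omitted.

**Example.** Let $n=m=1$ and

$$\dot x=(x-1)u,\quad u\in[0,1],\quad x(0)=1,\qquad\int_0^\infty e^{-t}(\ln x+u)\,dt\to\max.$$

Assumptions (H1), (H2) and (H4) hold, and (H3) fails. The only trajectory is $x_*\equiv1$, so $u_*\equiv1$ is optimal and $r_*\equiv-1$. We find

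$$F(z_*,v)=(0,v-1),\qquad Z(t)=e^t\begin{pmatrix}1&0\\ t&1\end{pmatrix},$$

whence $K=\{0\}\times(-\infty,0]$ and $Q=\{y:y^1>0\}$. The cones are disjoint, as the Lemma requires. However, (18) holds only for positive multiples of $p_0=(1,0)$, so $q(0)=0$. Accordingly, every solution $\psi(t)=e^{-t}(\psi(0)-t)$ of (14) eventually violates (17).
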